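# Lower bounds for seven-point preconditioners of sixth order compact approximations of the Helmholtz equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gryazin calls a preconditioned system "of order $q$" if its matrix is diagonalizable with eigenvalues $1+O(h^q)$, and proposes this order as a guide in the design of preconditioners. We study how far this can be carried for the three dimensional sixth order compact Helmholtz scheme, when the preconditioner is any seven-point matrix with variable complex coefficients. For the Dirichlet problem with a fixed nonresonant wavenumber $k$ and small $h$, a diagonal rescaling of the usual FFT preconditioner attains every order. However, every seven-point preconditioner of order $q>0$ gives an eigenvector matrix with condition number at least $\exp\big((q/6-o(1))h^{-1}\log h^{-1}\big)$. We also bound the GMRES residuals from below. Let $h$ and $|k|h$ be small, and let $\ell$ be one plus the logarithm of the condition number of the preconditioned matrix. For all but an exponentially small fraction of initial residuals, the relative residual after $j\le c/(h\ell)$ steps is at least $c\,\ell^{-1/2}50^{-j}$. For the Dirichlet problem above, such initial residuals and a tolerance equal to a power of $h$, it follows that no seven-point preconditioner with a polynomially conditioned preconditioned matrix can asymptotically save more than a factor $2.2$ in iterations over the usual one.

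**Keywords:** compact finite-difference schemes, GMRES, preconditioning, lower bounds, inverse eigenvalue problems

## 1 Introduction

A high order difference scheme is often implemented by using an existing low order solver as a preconditioner. In three dimensions, such a solver typically inverts a seven-point matrix. The entries of this matrix are at our disposal, and it is natural to ask how much can be gained by choosing them well.

We study this question for the equation
$$\nabla^2u+k^2u=f\quad\text{in }(0,1)^3, \tag{1}$$
where $k$ is a complex constant. Let $A$ be the matrix of Sutmann's sixth order 27-point scheme [14] with grid size $h$. Gryazin [9] equipped this scheme with Neumann and Sommerfeld-like boundary approximations and preconditioned it by the second order seven-point matrix $A_p$. He also introduced the *order* of a preconditioned system. Order $q$ means that the preconditioned matrix is diagonalizable with eigenvalues within $Mh^q$ of $1$. It gives the GMRES estimate
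$$\|r_j\|\le \kappa_2(V)\,(Mh^q)^j\,\|r_0\|, \tag{2}$$
where $V$ is the diagonalizing matrix.

Order two is proved in [9] for the one dimensional problem, and Gryazin, Gonzales and Li [10] recently extended this to one dimensional schemes of any even order. In three dimensions, $A_p$ does not satisfy the definition, and [9] obtains the rate $(3/4)^j$ instead. This leaves open whether another seven-point matrix has positive order, and whether it would give the convergence promised by (2).

We allow every nonsingular seven-point matrix $P$. Its entries may be complex and nonsymmetric, and may depend on the node, on $h$ and on $k$. There are three main results.

1. *Every order can be attained.* For the Dirichlet problem with fixed nonresonant $k$ and small $h$, it suffices to rescale the rows of $A_p$ (Theorem 5).
2. *Positive order forces very ill-conditioned eigenvectors.* For small $h$ and $|k|h$, a spectrum within $\gamma<1/50$ of $1$ implies $\kappa_2(V)\ge(50\gamma)^{-(n/6-1)}$, where $n=h^{-1}-1$ (Theorem 3(i)).
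3. *GMRES has a lower bound independent of the eigenvalues.* For small $h$ and $|k|h$ and most initial residuals,
$$\|r_j\|\ge c\,\ell^{-1/2}\,50^{-j}\|r_0\|,\qquad j\le \frac{c}{h\ell},\qquad \ell=1+\log\kappa_2(AP^{-1})$$
(Theorem 3(ii)). In the setting of the first result, $A_p$ itself achieves $2\cdot6^{-j}$ (Theorem 4).

Both lower bounds cover all the boundary conditions of [9]. With $130$ in place of $50$, they also hold for nineteen-point preconditioners.

Among earlier studies, the closest in aim are those of Greenbaum and Rodrigue [8] on optimal symmetric preconditioners with a given sparsity pattern, and of Greenbaum [6] on positive diagonal scalings of the Laplacian. There the eigenvalues govern convergence. Serra Capizzano and Tyrtyshnikov [13] showed that circulant-like preconditioners for multilevel Toeplitz matrices cannot in general produce proper clusters.

Arguments of these types do not bound GMRES from below in our class. By the first result, the eigenvalues can be placed anywhere. A spread of singular values is also insufficient, since GMRES terminates in two steps on $I+E$ whenever $E^2=0$. Greenbaum, Pták and Strakoš [7] showed that any spectrum is compatible with slow convergence, but they construct the matrix for that purpose. Here the bound must hold for all preconditioners of a given matrix. We know of no earlier bound of this kind.

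The proofs start from a large minor of $A-\mu P$ that depends on neither $\mu$ nor $P$. This observation is related to the argument of Craig and Simon [1] for the regularity of the density of states of lattice Schrödinger operators. We combine it with potential theory, whose role in Krylov methods is surveyed in [2], and with products of singular values, in the spirit of Nevanlinna [12].

The GMRES bound concerns generic grid data, so it does not conflict with the faster convergence observed in [9] for particular smooth sources. It is also a statement about sparse preconditioners, not about the complexity of (1). For separable problems, $A$ can be inverted directly by FFT [5].

Section 2 proves the two lower bounds for general matrices under a hypothesis on singular values. Section 3 verifies the hypothesis for the compact scheme and constructs the example. Section 4 compares iteration counts.

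## 2 A general matrix problem

Let $A$ and $P$ be nonsingular $N\times N$ matrices, and put $B=AP^{-1}$. Norms are Euclidean or spectral, and $\kappa_2(X)=\|X\|\,\|X^{-1}\|$. The residuals of right preconditioned GMRES satisfy
$$\|r_j\|=\min\{\|p(B)r_0\|:\ \deg p\le j,\ p(0)=1\}. \tag{3}$$
A lower bound for (3) therefore also holds for Chebyshev acceleration and for the simplified Krylov subspace (SKS) iteration of [9], whose residuals are $(I-B)^jr_0$.

**Definition 1** ([9]). A family of preconditioned systems has *order $q$* if $B=V^{-1}(I+h^qD)V$, where $D$ is diagonal and $\|D\|<M$ with $M$ independent of $h$.

Let $\sigma_1(X)\ge\dots\ge\sigma_N(X)$ be the singular values of $X$, and put $\pi_m(X)=\sigma_1(X)\cdots\sigma_m(X)$. This is the norm of the $m$th compound matrix of $X$, so it bounds the modulus of every $m\times m$ minor. Moreover (see [11, Chapter 3]),
$$\pi_m(XY)\le\pi_m(X)\pi_m(Y),\qquad \pi_t(X^{-1})=\frac{\pi_{N-t}(X)}{|\det X|}. \tag{4}$$

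**Definition 2.** Let $1\le t<N$ and $0<\rho\le 1/2$. A nonsingular matrix $B$ is *$(t,\rho)$-nondegenerate* if
$$\pi_{N-t}(I-\mu B^{-1})\ge\rho^{N-t}\qquad\text{for every }\mu\in\mathbb C. \tag{5}$$

This property is unchanged when $B$ is multiplied by a nonzero scalar. Its first consequence concerns eigenvectors.

**Theorem 1.** *Let $B=V^{-1}\Lambda V$ be $(t,\rho)$-nondegenerate, where $\Lambda$ is diagonal and $\|\Lambda-I\|\le\gamma$ with $0<\gamma<1$. Then*
$$\kappa_2(V)\ge\left(\frac{\rho(1-\gamma)}{\gamma}\right)^{(N-t)/t}.$$

*Proof.* By (4),
$$\pi_{N-t}(V)\,\pi_{N-t}(V^{-1})=\pi_t(V^{-1})\,\pi_t(V)\le\kappa_2(V)^t.$$
Also $\|I-\Lambda^{-1}\|\le\gamma/(1-\gamma)$. Taking $\mu=1$ in (5) gives
$$\rho^{N-t}\le\kappa_2(V)^t\big(\gamma/(1-\gamma)\big)^{N-t}.\qquad\square$$

For GMRES we use (5) along a level curve of the residual polynomial. The next lemma shows that no polynomial of low degree makes almost all singular values of $p(B)$ very small.

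**Lemma 1.** *For $0<\rho_1<\rho\le1/2$ there is $\delta\in(0,1/2)$ with the following property. Let $B$ be $(t,\rho)$-nondegenerate with $\sigma_N(B)=1$ and $\sigma_1(B)=K$, and put $\ell=1+\log K$. Let*
$$p(z)=\prod_{i=1}^j(1-z/z_i),\qquad 1\le|z_i|\le2K,\qquad 1\le j\le\frac{\delta N}{t\ell}. \tag{6}$$
*Then $X=p(B)$ satisfies*
$$\log\det\big(I+R_j^{-2}X^*X\big)\ge\frac{\delta N}{\ell},\qquad R_j=\delta\rho_1^{\,j}. \tag{7}$$

*Proof.* Since $\rho_1<\rho$, we can choose $\delta$ so small that
$$\log(1-\delta)+(1-2\delta)\log\frac1{\rho_1}-4\delta>\log\frac1\rho+\sqrt\delta+\delta\log\frac{20}{\delta\rho_1}. \tag{8}$$
Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $B$. They satisfy $|\lambda_i|\ge1$.

Suppose that (7) fails. By continuity there is $R\in[R_j/2,R_j]$ such that the numbers $x_i=\sigma_i(X)/R$ satisfy
$$\sum_i\log(1+x_i^2)<\delta N/\ell. \tag{9}$$
We may choose $R$ so that the curve $\Gamma=\{\mu:|p(\mu)|=R\}$ contains no eigenvalue of $B$ and no critical point of $p$. If $|\mu|>4K$, every factor in (6) has modulus greater than one. Hence $|\mu|\le4K$ on $\Gamma$.

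*Step 1: two consequences of (9).* For $x\ge0$ and $0<a\le1$, the inequalities of Cauchy and Bernoulli give
$$(1+x)^2\le(1+a)(1+x^2/a)\le e^a(1+x^2)^{1/a}.$$
With $a=\sqrt\delta$, this yields $\sum_i\log(1+x_i)\le\sqrt\delta N$. For $|w|=R$ we have $\sigma_i(I-X/w)\le1+x_i$, and so
$$\pi_{N-t}(I-X/w)\le e^{\sqrt\delta N}. \tag{10}$$

Next, $u\mapsto\log(1+e^{2u})$ is increasing and convex. Weyl's majorant theorem [11, Section 3.3] therefore gives
$$\sum_i\log\big(1+|p(\lambda_i)|^2/R^2\big)\le\sum_i\log(1+x_i^2).$$
Thus the number $N'$ of indices with $|p(\lambda_i)|>R$ satisfies
$$N'\le\frac{\delta N}{\ell\log2}\le\frac{2\delta N}{\ell}. \tag{11}$$

*Step 2: an inequality on $\Gamma$.* Let $\mu\in\Gamma$ and $w=p(\mu)$. Telescoping gives $p(\mu)-p(z)=(z-\mu)g_\mu(z)$, where
$$g_\mu(z)=\sum_{i=1}^j\frac1{z_i}\prod_{l<i}(1-z/z_l)\prod_{l>i}(1-\mu/z_l).$$
Therefore
$$I-X/w=Z\,(I-\mu B^{-1}),\qquad Z=w^{-1}g_\mu(B)B.$$
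Each linear factor in $g_\mu(B)$ has norm at most $5K$, so $\|Z\|\le j(5K)^{j-1}K/R\le(10K)^j/R$. Since $tj\ell\le\delta N$ and $R\ge\delta\rho_1^j/2$,
$$t\log\|Z\|\le\delta N\log\frac{20}{\delta\rho_1}.$$
The matrix $I-X/w$ is invertible by the choice of $R$, and $(I-\mu B^{-1})^{-1}=(I-X/w)^{-1}Z$. From (4), (5) and (10),
$$\frac{\rho^N}{|\det(I-\mu B^{-1})|}\le\pi_t\big((I-\mu B^{-1})^{-1}\big)\le\frac{\|Z\|^te^{\sqrt\delta N}}{|\det(I-X/w)|}.$$
Taking logarithms, we obtain for all $\mu\in\Gamma$
$$\frac1N\sum_{i=1}^N\left(\log\Big|1-\frac{p(\lambda_i)}{p(\mu)}\Big|-\log\Big|1-\frac\mu{\lambda_i}\Big|\right)\le\log\frac1\rho+\sqrt\delta+\delta\log\frac{20}{\delta\rho_1}. \tag{12}$$

*Step 3: averaging over $\Gamma$.* The domain $\Omega=\{|p|>R\}\cup\{\infty\}$ has smooth boundary $\Gamma$ and contains $0$. Let $\omega$ be its harmonic measure at $0$. This is a probability measure on $\Gamma$, and $\int\phi\,d\omega=\phi(0)$ for every $\phi$ that is harmonic in $\Omega$ and continuous on its closure.

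We first claim that
$$\int\log|1-x/p(\mu)|\,d\omega(\mu)\ge\log(1-R)\ge\log(1-\delta)\qquad\text{if }|x|\ne R. \tag{13}$$
For $|x|<R$, the integrand is harmonic in $\Omega$ and equals $\log|1-x|$ at $0$. For $|x|>R$, it agrees on $\Gamma$ with $\log|\bar x/R-R/p(\mu)|$. This function is harmonic in $\Omega$, and its value at $0$ is at least $\log(1-R)$. This proves (13).

If $|p(\lambda_i)|<R$, the function
$$\log|1-\mu/\lambda_i|-\frac1j\log\frac{|p(\mu)|}{R}$$
is harmonic in $\Omega$, including at infinity. Its second term vanishes on $\Gamma$. Hence
$$\int\log|1-\mu/\lambda_i|\,d\omega(\mu)=\frac1j\log R\le\log\rho_1.$$
For the other $N'$ eigenvalues we use $\log|1-\mu/\lambda_i|\le\log(5K)\le2\ell$ on $\Gamma$.

By these estimates, (11) and (13), the integral of the left side of (12) is at least the left side of (8). This is a contradiction. $\square$

GMRES chooses its polynomial after seeing $r_0$, so a bound for each fixed polynomial is not yet a bound for the method. The determinant in (7) allows us to treat all polynomials at once.

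**Theorem 2.** *For $0<\rho_1<\rho\le1/2$ there is $c>0$ with the following property. Let $B$ be $(t,\rho)$-nondegenerate with $t\ge\sqrt N$, and put $\ell=1+\log\kappa_2(B)$. Let $r_0$ be uniformly distributed on the unit sphere of $\mathbb C^N$. Then, with probability at least $1-2e^{-t}$,*
$$\|r_j\|\ge c\,\ell^{-1/2}\rho_1^{\,j}\,\|r_0\|\qquad\text{for all }\ 0\le j\le\frac{cN}{t\ell}.$$

*Proof.* Scaling $B$ does not change (3), so we normalize it as in Lemma 1. Take $c\le\delta^{3/2}/4$, to be decreased below. Put $J=\lfloor cN/(t\ell)\rfloor$. We may assume $J\ge1$. Write $r_0=g/\|g\|$, where $g$ is a standard complex Gaussian vector, and set
$$\varepsilon_j=\frac{\delta^{3/2}\rho_1^{\,j}}{4\sqrt\ell}.$$

Fix a polynomial (6) of degree $j\le J$. By (7),
$$\mathbb E\exp\big(-\|Xg\|^2/R_j^2\big)=\det\big(I+R_j^{-2}X^*X\big)^{-1}\le e^{-\delta N/\ell}.$$
Markov's inequality shows that $\|Xg\|^2\ge R_j^2\delta N/(2\ell)$ except with probability $e^{-\delta N/(2\ell)}$. Since $\mathbb E e^{\|g\|^2/2}=2^N$, we also have $\|g\|^2\le2N$ except with probability $(2/e)^N$. When both inequalities hold, $\|p(B)r_0\|\ge2\varepsilon_j$.

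Now parametrize (6) by the points $y_i=1/z_i$ of the annulus $1/(2K)\le|y|\le1$. Moving each $y_i$ by at most $\tau$ within the annulus changes $p(B)$ by at most $j\tau K(2K)^{j-1}\le\tau(4K)^j$. Take $\tau=\varepsilon_j(4K)^{-j}$ and a $\tau$-net of the annulus with at most $(3/\tau)^2$ points.

Over all degrees $j\le J$, this gives at most $\exp(CJ^2\ell)$ polynomials, where $C$ depends only on $\rho$ and $\rho_1$. Because $t^2\ge N$, we have $J^2\ell\le c^2N/\ell$. For small $c$, a union bound therefore gives
$$\|p(B)r_0\|\ge\varepsilon_j\qquad\text{for all polynomials (6) of every degree }j\le J, \tag{14}$$
except with probability $e^{-\delta N/(4\ell)}+(2/e)^N$. Since $J\ge1$ implies $N\ge N/\ell\ge t/c$, this probability is at most $2e^{-t}$ for small $c$. Inequality (14) also holds for $p=1$ and $j=0$.

It remains to treat roots that are not allowed in (6). Let $p$ be a minimizer of least degree in (3) at step $j\le J$, and let $z$ be one of its roots. Write $r_j=(I-B/z)v$, where $v$ results from applying the other factors of $p$ to $r_0$. Minimality of the degree gives $v\ne0$. The number $y=1/z$ minimizes $\|v-yBv\|$, so $|y|\le\|v\|/\|Bv\|\le1$. Thus all roots satisfy $|z|\ge1$.

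A factor $I-B/z$ with $|z|>2K$ has all its singular values at least $1/2$. If $i$ roots satisfy $|z|\le2K$, then (14) and $\rho_1\le1/2$ give
$$\|r_j\|\ge2^{-(j-i)}\varepsilon_i\ge\varepsilon_j.\qquad\square$$

The range $j=O(N/t)$ cannot be extended under hypothesis (5) alone. Let $B^{-1}=I+S/2$, where $S$ is a direct sum of $t$ nilpotent Jordan blocks of size $N/t$. Then $I-\mu B^{-1}$ has minors of order $N-t$ with moduli $|1-\mu|^{N-t}$ and $|\mu/2|^{N-t}$. So $B$ is $(t,1/3)$-nondegenerate and $\kappa_2(B)\le3$, while GMRES terminates within $N/t$ steps.

## 3 Three dimensional problems

### 3.1 The compact scheme and the boundary conditions

Let $h=1/(n+1)$ and $\theta=kh$. Let $T_i$ be the difference operator with stencil $(1,-2,1)$ in direction $i$. After multiplication by $h^2$, the operator of the sixth order scheme [9, 14] is
$$\sum_iT_i+\frac16\Big(1+\frac{\theta^2}{30}\Big)\sum_{i<l}T_iT_l+\frac1{30}T_1T_2T_3+\theta^2\Big(1-\frac{\theta^2}{12}+\frac{\theta^4}{360}\Big). \tag{15}$$
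Its weight at a corner displacement such as $(1,1,1)$ is $1/30$. Its weight at an edge displacement such as $(1,1,0)$ is $1/10+\theta^2/180$. Its central weight is $-64/15+O(|\theta|^2)$.

The unknowns are indexed by $G=\prod_{i=1}^3\{1,\dots,n_i\}$, where $n_i\in\{n,n+1,n+2\}$ depends on the boundary conditions. Call $x\in G$ *inner* if $2\le x_i\le n_i-1$ for all $i$. Let $N=|G|$, and let $t$ be the number of nodes that are not inner. For $n\ge4$,
$$\sqrt N\le n^2\le t\le6N/n. \tag{16}$$

For the lower bounds we assume only the following.

> **(A)** The matrix $A$ is nonsingular, its rows at inner nodes are given by (15), and $\|A\|\le C_0$ for a fixed constant $C_0$.

The Dirichlet, Neumann and Sommerfeld-like approximations of [9] have local boundary rows whose entries are bounded for small $|\theta|$. They therefore satisfy (A) whenever the discrete problem is uniquely solvable.

By the *Dirichlet matrix* we mean (15) with zero values outside $G$. It is diagonalized by the orthogonal sine transform, under which $-T_i$ becomes multiplication by a number $s_i\in(0,4)$. Let $e_1,e_2,e_3$ be the elementary symmetric functions of $s_1,s_2,s_3$. At $\theta=0$, the eigenvalues of the Dirichlet matrix are $-a(s)$, where
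$$a(s)=e_1-\frac{e_2}6+\frac{e_3}{30}.$$
At the vertices of $[0,4]^3$ with zero, one, two and three nonzero coordinates, $a$ takes the values
$$0,\qquad4,\qquad16/3,\qquad92/15. \tag{17}$$
Both $a$ and $e_1$ are affine in each variable, so comparison at the vertices gives
$$\tfrac{23}{45}\,e_1\le a(s)\le e_1\qquad\text{on }[0,4]^3. \tag{18}$$

### 3.2 Lower bounds for variable coefficient preconditioners

A *seven-point preconditioner* is a nonsingular complex matrix $P$ such that, for inner $x$, $P_{xy}=0$ unless $\|y-x\|_1\le1$. For a *nineteen-point preconditioner*, the permitted displacements satisfy $\|y-x\|_\infty\le1$ and $\|y-x\|_1\le2$. The other rows are unrestricted.

**Lemma 2.** *There is $c_0>0$, depending only on $C_0$, such that the following holds under* (A) *when $h\le c_0$ and $|k|h\le c_0$. The matrix $AP^{-1}$ is $(t,1/49)$-nondegenerate for every seven-point preconditioner, and $(t,1/129)$-nondegenerate for every nineteen-point preconditioner.*

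*Proof.* Let $P$ be a seven-point preconditioner and put $d=(1,1,0)$. Consider the submatrix of order $N-t$ with entries
$$H_{xy}=(A-\mu P)_{x,\,y+d},\qquad x,y\text{ inner}.$$
Order the inner nodes by the level $x_1+x_2$. An entry of $P$ can contribute to $H_{xy}$ only if $y_1+y_2<x_1+x_2$. An entry of $A$ can contribute only if $y_1\le x_1$ and $y_2\le x_2$.

Thus $H$ is block triangular, and its diagonal blocks involve neither $\mu$ nor $P$. These blocks split into tridiagonal matrices
$$\tfrac1{30}\operatorname{tridiag}\big(1,\ 3+\theta^2/6,\ 1\big)$$
of size $m=n_3-2$, one for each pair $(x_1,x_2)$.

Put $\varphi=(3+\sqrt5)/2$. The eigenvalues of $\operatorname{tridiag}(1,3,1)$ are at least one, and its determinant is $\sum_{i=0}^m\varphi^{m-2i}\ge\varphi^m$. Hence, for small $|\theta|$ and every $\mu$,
$$\pi_{N-t}(A-\mu P)\ge|\det H|\ge\Big(\frac{\varphi}{30}\big(1-|\theta|^2/6\big)\Big)^{N-t}. \tag{19}$$

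Let $A_0$ be the Dirichlet matrix on $G$ at $\theta=0$. By (18), $-A_0$ is positive definite. Its singular values therefore sum to its trace, $64N/15$. The difference $A-A_0$ is the sum of a matrix of norm $O(|\theta|^2)$ and a matrix of bounded norm and rank at most $t$. By (16),
$$\sum_i\sigma_i(A)\le N\big(64/15+O(h+|\theta|^2)\big).$$
The arithmetic-geometric mean inequality now gives
$$\pi_{N-t}(A)\le\big(64/15+O(h+|\theta|^2)\big)^{N-t}. \tag{20}$$

Since $A-\mu P=(I-\mu B^{-1})A$, relations (4), (19) and (20) prove (5) with
$$\rho=\frac{3+\sqrt5}{256}-O(h+|\theta|^2).$$
This exceeds $1/49$ for small $c_0$, because $256/(3+\sqrt5)<48.9$.

For a nineteen-point preconditioner, take $d=(1,1,1)$ and the level $x_1+x_2+x_3$. Then $H$ is triangular with diagonal entries $1/30$. The same argument gives $\rho=1/128-O(h+|\theta|^2)$. $\square$

**Theorem 3.** *There are $c_0,c>0$, depending only on $C_0$, with the following property. Assume* (A)*, $h\le c_0$ and $|k|h\le c_0$. Let $P$ be any seven-point preconditioner, and put $B=AP^{-1}$.*

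(i) *If $B=V^{-1}\Lambda V$, where $\Lambda$ is diagonal and $\|\Lambda-I\|\le\gamma$ with $0<\gamma<1/50$, then*
$$\kappa_2(V)\ge(50\gamma)^{-(n/6-1)}.$$

(ii) *Let $\ell=1+\log\kappa_2(B)$. For all $r_0$ on the unit sphere of $\mathbb C^N$ outside a set of normalized measure at most $2e^{-n^2}$, the GMRES residuals satisfy*
$$\|r_j\|\ge c\,\ell^{-1/2}\,50^{-j}\,\|r_0\|\qquad\text{for all }\ 0\le j\le\frac{c}{h\ell}.$$

*Both statements hold for nineteen-point preconditioners with $130$ in place of $50$.*

*Proof.* For (i), apply Theorem 1 and Lemma 2. We have $(1-\gamma)/49>1/50$, and $(N-t)/t\ge n/6-1$ by (16).

For (ii), apply Theorem 2 with $\rho=1/49$ and $\rho_1=1/50$. By (16), $t\ge n^2\ge\sqrt N$ and $N/t\ge1/(12h)$.

For nineteen points, use $\rho=1/129$ and $\rho_1=1/130$. $\square$

Part (i) requires no bound on the entries or the condition number of $P$. Taking $\gamma=Mh^q$ gives the following.

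**Corollary 1.** *Under the hypotheses of Theorem 3, every family of seven-point or nineteen-point preconditioners of order $q>0$ satisfies*
$$\log\kappa_2(V)\ge\big(q/6-o(1)\big)\,h^{-1}\log h^{-1}\qquad(h\to0).$$
*In particular, for small $h$, the right side of* (2) *exceeds $\|r_0\|$ for every $j\le n/7$.*

### 3.3 The FFT preconditioner

For the rest of the paper, $A$ is the Dirichlet matrix with $n_1=n_2=n_3=n$, and
$$A_p=T_1+T_2+T_3+\theta^2I.$$
The number $k\in\mathbb C$ is fixed and *nonresonant*, meaning that $k^2\ne\pi^2|m|^2$ for every triple $m$ of positive integers. Constants may now depend on $k$.

The next theorem gives the upper bound with which Theorem 3 should be compared. It also finds the best one-step contraction factor of the SKS iteration over all seven-point preconditioners.

**Theorem 4.** *For small $h$, the matrix $W=AA_p^{-1}$ is normal and its eigenvalues lie within $O(h^2)$ of $[23/45,1]$. GMRES with the preconditioner $A_p$ satisfies*
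$$\|r_j\|\le2\cdot6^{-j}\|r_0\|\qquad\text{for all }j\text{ and }r_0. \tag{21}$$
*Moreover, with the infimum taken over all seven-point preconditioners,*
$$\lim_{h\to0}\ \inf_P\|I-AP^{-1}\|=\frac{11}{34}. \tag{22}$$

*Proof.* Both $A$ and $A_p$ are diagonal in the sine basis, with $s_i=4\sin^2(\pi m_ih/2)$ and $1\le m_i\le n$. We have $h^{-2}e_1\ge4|m|^2$, and $h^{-2}e_1\to\pi^2|m|^2$ for each fixed $m$. Nonresonance therefore gives $c_1>0$ such that $|e_1-\theta^2|\ge c_1e_1$ for all modes when $h$ is small.

Put $b=e_1-a(s)$, so that $0\le b\le e_1^2$. The eigenvalues of $W$ are
$$\frac{e_1-\theta^2-b+O(h^2e_1^2+h^4)}{e_1-\theta^2}=1-\frac b{e_1}+O(h^2).$$
The first assertion now follows from (18).

The map $z\mapsto(34-45z)/11$ takes $[23/45,1]$ onto $[-1,1]$ and takes $0$ to $34/11$. At $34/11$, the Chebyshev polynomial of degree $j$ is at least $\beta^j/2$, where $\beta=(34+\sqrt{1035})/11>6$. For small $h$, the image of the spectrum lies in the ellipse with foci $\pm1$ and sum of semiaxes $\beta/6$. In this ellipse the polynomial is bounded by $(\beta/6)^j$. Since $W$ is normal, (21) follows.

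The choice $P=\frac{34}{45}A_p$ gives the upper bound in (22). For the lower bound, suppose that $\|I-AP^{-1}\|=\gamma<1$. Then $\|Pv-Av\|\le\gamma\|Pv\|$ for all $v$. Squaring and multiplying by $1-\gamma^2$ gives
$$\|P'v-Av\|\le\gamma\|Av\|,\qquad P'=(1-\gamma^2)P. \tag{23}$$

For $\eta\in\{\pm1\}^3$, let $v_\eta(x)=\eta_1^{x_1}\eta_2^{x_2}\eta_3^{x_3}$. Let $u_\eta$ equal $v_\eta$ at inner nodes and zero elsewhere. Let $a_\eta$ be the value in (17) corresponding to the number of negative entries of $\eta$. The entries of $Av_\eta+a_\eta v_\eta$ are $O(h^2)$ at inner nodes and $O(1)$ elsewhere, so this vector has norm $O(\sqrt{hN})$. By (23), the numbers $\psi(\eta)=-N^{-1}u_\eta^TP'v_\eta$ satisfy
$$|\psi(\eta)-a_\eta|\le\gamma a_\eta+O(\sqrt h),$$
uniformly in $P$. The seven-point pattern makes $\psi$ an affine function of $\eta$. Hence
$$\psi(-,+,+)+\psi(+,-,+)+\psi(+,+,-)=\psi(-,-,-)+2\psi(+,+,+).$$
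It follows that $12-\frac{92}{15}\le\gamma\big(12+\frac{92}{15}\big)+O(\sqrt h)$, that is, $\gamma\ge\frac{11}{34}-O(\sqrt h)$. $\square$

### 3.4 A preconditioner of every order

Formula (22) might suggest that the spectral radius of $I-AP^{-1}$ is also bounded away from zero. In fact, the spectrum can be prescribed.

We use Friedland's theorem [3] (see also [4]): *if all principal minors of a complex $N\times N$ matrix $W$ are nonzero, then for any $\lambda_1,\dots,\lambda_N\in\mathbb C$ there is a complex diagonal matrix $\Delta$ such that $W\Delta$ has these eigenvalues.*

**Theorem 5.** *Consider the Dirichlet problem with fixed nonresonant $k$ and small $h$. For any nonzero $\lambda_1,\dots,\lambda_N$ there is a nonsingular diagonal matrix $\Delta$ such that, with the seven-point preconditioner $P=\Delta^{-1}A_p$, the matrix $AP^{-1}$ has eigenvalues $\lambda_1,\dots,\lambda_N$. In particular, one family of such preconditioners has order $q$ for every $q>0$.*

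*Proof.* By Theorem 4, $W$ is normal with spectrum in the open right half plane. Thus $\operatorname{Re}v^*Wv>0$ for all $v\ne0$. Every principal submatrix inherits this property and is therefore nonsingular. Friedland's theorem gives $\Delta$, which is nonsingular because $\det W\det\Delta=\prod_i\lambda_i\ne0$. We have $AP^{-1}=W\Delta$.

For the last assertion, take $\lambda_l=1+e^{-1/h}\,l/N$ for $l=1,\dots,N$. These numbers are distinct, so $AP^{-1}$ is diagonalizable. They equal $1+O(h^q)$ for every $q$. $\square$

Once $\Delta$ is known, applying $P^{-1}=A_p^{-1}\Delta$ costs one FFT solve and one diagonal multiplication. The proof gives neither an algorithm for $\Delta$ nor a bound on its condition number.

## 4 Comparison of iteration counts

A natural stopping tolerance is a power of $h$, such as $h^6$ for a sixth order scheme. If (2) held with $\kappa_2(V)$ bounded by a power of $1/h$, a bounded number of iterations would reach this tolerance. The actual count for generic data is logarithmic.

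**Corollary 2.** *Consider the Dirichlet problem with fixed nonresonant $k$, and fix $b,C>0$. Let $P$ be any family of seven-point preconditioners with $\kappa_2(AP^{-1})\le h^{-C}$. Let $j(P)$ be the first GMRES step at which $\|r_j\|\le h^b\|r_0\|$. Then, for all unit vectors $r_0$ outside a set of normalized measure at most $2e^{-n^2}$,*
$$j(P)\ge\big(1-o(1)\big)\frac{b\log h^{-1}}{\log50},\qquad j(A_p)\le\big(1+o(1)\big)\frac{b\log h^{-1}}{\log6}.$$
*In particular, $j(A_p)\le2.2\,j(P)$ for these $r_0$ when $h$ is small.*

*Proof.* Here $\ell=O(\log h^{-1})$. The range of $j$ in Theorem 3(ii) therefore contains every $j=O(\log h^{-1})$ for small $h$. The factor $c\,\ell^{-1/2}$ changes the resulting count by only $O(\log\log h^{-1})$. This proves the first inequality. The second follows from (21), and $\log50/\log6<2.19$. $\square$

## 5 Conclusions

For the three dimensional compact scheme, the order of a seven-point preconditioned system does not by itself predict fast convergence. On fine grids, the nonresonant Dirichlet problem admits seven-point preconditioners of every order. Every such family has eigenvectors so ill-conditioned that estimate (2) gives no information during the first $n/7$ steps.

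For generic data and polynomially conditioned preconditioned matrices, no seven-point preconditioner gives GMRES a convergence factor below $1/50$, in the sense and range of Theorem 3(ii). For the Dirichlet problem, the preconditioner of [9] attains $1/6$, and its multiple $\frac{34}{45}A_p$ is asymptotically optimal for a single SKS step.

We have not determined the best GMRES factor between $1/50$ and $1/6$. Theorem 3(ii) also gives no information when $\kappa_2(AP^{-1})$ exceeds $e^{c/h}$, and we do not know whether the exponent $h^{-1}\log h^{-1}$ in Corollary 1 is sharp for this scheme.
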